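# Consensus dynamics with sign-preserving gradient nonlinearities: converse port-Hamiltonian theorems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents $\dot x_i=f_i(z_i)$ in $\mathbb R^d$ with errors $z=-Lx$. The weights may have either sign, and the $f_i$ are unknown continuous gradient maps whose radial components are positive and do not vanish at infinity. For irreducible $L$ and $d\ge3$, the errors are bounded for all such maps if and only if a positive diagonal scaling puts $L$ in port-Hamiltonian form. The same holds in the plane if $L$ is nonsingular with nonzero diagonal entries, or is a Laplacian of rank $n-1$. It is false on the line. For $d\ge3$ and stable rational weights with irreducible DC gain, the exact condition, in any finite or infinite sector, is a nonstrict multivariable Popov criterion. For matrix weights and agents of dimension at least three, boundedness that survives small changes of the weights is equivalent to strict port-Hamiltonian form. None of these dimensions depends on $n$.

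*Keywords:* Multi-agent systems; Consensus; Absolute stability; Port-Hamiltonian systems; Popov criterion.

## 1 Introduction

A consensus protocol should keep working when the agents distort their inputs. Wei, Everts, Camlibel and van der Schaft [1] showed that, for scalar agents and nonnegative weights, the protocol $\dot x=f(-Lx)$ needs little more than that each $f_i$ preserve signs. For monotone $f_i$ on strongly connected graphs they also gave an explanation: after a diagonal scaling, the error dynamics is port-Hamiltonian. This explanation applies equally to vector agents and to weights of either sign. We ask whether it is the only one. If a network tolerates arbitrary sign-preserving nonlinearities, must it be port-Hamiltonian?

The related literature falls into two groups. The first gives sufficient conditions. It includes work on quantized, multi-dimensional and signed networks [2,3,4], and goes back to Popov's criterion [5] and Persidskii's diagonal Lyapunov functions [6,7]. For scalar nonlinearities, Popov's criterion is not necessary for stability [8], although under a relative degree assumption it is necessary for the existence of a Lyapunov function of Lur'e type [9].

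The second group obtains converses by enlarging the class of uncertainties. The results of Megretski and Treil [10] and of Khong and van der Schaft [11] allow operators with memory. Closest to our work, Kharitenko and Scherer [12] keep the nonlinearity memoryless and show that the discrete-time Zames–Falb test is exact if the loop is replicated in *every* dimension $d$. That test is not exact for $d=1$ [13]. For a single agent with a matrix weight, linear gains already give a converse [14].

Our contribution is to show that, for networks of integrators, memoryless time-invariant nonlinearities in dimension two or three are enough, however many agents there are.

- Theorem 6 proves the converse for irreducible constant weights when $d\ge3$, and for $d=2$ under a nondegeneracy assumption. Example 7 shows that it fails for $d=1$. Example 8 shows that linear gains cannot prove it in any fixed dimension.
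- Theorem 9 proves that a nonstrict Popov criterion is necessary and sufficient for bounded errors when $d\ge3$ and the weights are stable transfer functions with irreducible DC gain.
- Theorem 10 gives a robust converse for arbitrary matrix weights between agents of dimension at least three.

Even nonnegative weights are affected. On a strongly connected digraph that is not detailed balanced, with $d\ge3$, an arbitrarily small lag and suitable nonlinearities of arbitrarily small gain make the errors diverge (Corollary 12).

The proofs construct a diverging trajectory first and then fit nonlinearities to it. Fitting a nonlinearity to a prescribed trajectory is used in [12,15]. The duality argument in Lemma 3(ii) is that of [16], and the use of small fast oscillations is borrowed from Nash [17] and from nonholonomic control [18]. The new step is to superimpose the oscillations on a rotation of the network. The radial direction turns averaged sign conditions into pointwise ones, and the angle acts as a clock that a memoryless map can read.

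Section 2 fixes notation. Section 3 contains the main results, Section 4 applies them to consensus, and Section 5 concludes.

## 2 Preliminaries and notations

A real $n\times n$ matrix $L$ defines a digraph with an edge from $j$ to $i\ne j$ when $L_{ij}\ne0$. It is *irreducible* if this digraph is strongly connected; for $n=1$ we require $L\neq0$. It is a *Laplacian* if $L\mathbb 1=0$, with no condition on signs. Matrices act on $x\in(\mathbb R^d)^n$ by $(Lx)_i=\sum_jL_{ij}x_j$.

We write $\operatorname{He}M=(M+M^*)/2$, $\Sigma=\operatorname{diag}(\sigma)$ and $T=\operatorname{diag}(\tau)$. The matrix $L$ is *port-Hamiltonian* if $\Sigma L=J+R$ for some $\sigma>0$, with $J$ skew-symmetric and $R=R^\top\succeq0$. It is *strictly* so if one can have $R\succ0$. It is *detailed balanced* if $TL$ is symmetric for some $\tau>0$.

Inequalities, products $\circ$ and quotients of vectors are entrywise. An overline denotes the mean of a periodic function. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle b,c\rangle=\operatorname{Re}(b^*c)$, and put $b\times c=\operatorname{Im}(b^*c)$. By convention $1/\infty=0$.

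Three known results will be used.

*KYP lemma* [19]. Let $F$ be Hurwitz, $(F,G)$ controllable, and $S(v,u)$ a real quadratic form whose Hermitian extension is nonnegative whenever $\mathrm i\omega v=Fv+Gu$ with $\omega\in\mathbb R$. Then $2\langle v,P(Fv+Gu)\rangle\le S(v,u)$ for some symmetric $P$ and all $v,u$.

*Lovász's formula* ([20]; see [21, Sections 5 and 7]). Let $F_1,\dots,F_m$ be nonzero subspaces of a Euclidean space. For all $\nu$ in an open dense set,
$$\dim\sum_e(F_e\cap\nu^\perp)=\min_{\mathcal P}\sum_{E\in\mathcal P}\Big(\dim\sum_{e\in E}F_e-1\Big),$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$.

*Dines' theorem* [22]. The joint range of two real quadratic forms is convex.

## 3 Main results

### 3.1 Problem formulation

We study the network
$$\dot x_i=f_i(z_i),\qquad z=-Lx,\qquad x_i\in\mathbb R^d. \tag{1}$$
Laplacians describe leaderless consensus. Nonsingular matrices arise for the followers of a stationary leader.

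**Definition 1.** A map $f:\mathbb R^d\to\mathbb R^d$ is *admissible* if $f=\nabla H$ for a $C^1$ function with $H(0)=0$, and
$$\inf_{|y|\ge r}\langle y,f(y)\rangle/|y|>0\quad\text{for every }r>0.$$
It lies in the *sector* $k<\infty$ if moreover $|f(y)|^2\le k'\langle y,f(y)\rangle$ for some $k'<k$ and all $y$. The sector $k=\infty$ consists of all admissible maps. An admissible map is *tame* if it is globally Lipschitz, smooth off the origin, and satisfies $\langle y,f(y)\rangle\ge c|y|^2$ for some $c>0$.

The potential $H$ of an admissible map is positive definite and radially unbounded. For $d=1$, the admissible maps are the continuous sign-preserving functions that stay away from zero at infinity.

The network *tolerates* the sector $k$ if $z$ is bounded in forward time along every solution, for all $f_i$ in that sector. It is *destabilizable* in the sector $k$ if, for some tame $f_i$ in that sector, a solution has $\limsup_{t\to\infty}t^{-1}\log|z(t)|>0$. When no sector is named, $k=\infty$.

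A port-Hamiltonian network is tolerant, because with $u=\dot x$,
$$\frac{d}{dt}\sum_i\sigma_iH_i(z_i)=-\langle u,Ru\rangle\le0. \tag{2}$$
This is the argument of [6] and [1, Section 4]. It needs the gradient assumption, which is automatic only for $d=1$.

**Example 2.** The Laplacian of the directed triangle is port-Hamiltonian and has the eigenvalue $\sqrt3e^{\mathrm i\pi/6}$. The planar rotation $f_i(y)=e^{5\pi\mathrm i/12}y$ satisfies $\langle y,f_i(y)\rangle>0$ for $y\ne0$. Yet it gives (1) the unstable eigenvalue $-\sqrt3e^{7\pi\mathrm i/12}$.

### 3.2 Preparatory lemmas

Put $B=-L$ and $q_i(\xi)=\langle\xi_i,(B\xi)_i\rangle$. Along a solution of (1), $q_i(\dot x)$ is the rate of change of $H_i(z_i)$.

**Lemma 3.** *Let $L$ be irreducible.*

*(i) If $\sigma\ge0$ is nonzero, and $\operatorname{He}\Sigma L\succeq0$ or $\Sigma L$ is symmetric, then $\sigma>0$.*

*(ii) If $L$ is not port-Hamiltonian, there are $\xi^1,\dots,\xi^m\in\mathbb R^n$ with $\sum_lq(\xi^l)>0$.*

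*(iii) If $L$ is not detailed balanced, there is a $2\pi$-periodic trigonometric polynomial $p:\mathbb R\to\mathbb R^n$ with $\overline{(Bp)_i\dot p_i}>0$ for all $i$. Its frequencies can be chosen to avoid any given finite set.*

*Proof.* (i) Let $\sigma_j=0$. In both cases $\sigma_iL_{ij}=0$ for all $i$; in the first case this is because a zero diagonal entry of a semidefinite matrix forces a zero column. Irreducibility then gives $\sigma=0$.

(ii) Otherwise the convex cone generated by the vectors $q(\xi)$ misses the open positive orthant. Separation gives a nonzero $\sigma\ge0$ with $\operatorname{He}\Sigma L\succeq0$, and (i) applies.

(iii) For $p=\sqrt{2/l}\,(a\cos lt+b\sin lt)$, the vector of means is $(Ba)\circ b-(Bb)\circ a$. Harmonics of different frequencies contribute additively, so the attainable means form a subspace. If it misses the open positive orthant, it is orthogonal to a nonzero $\tau\ge0$. Then $TL$ is symmetric, and (i) applies. ∎

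The next lemma fits a nonlinearity to the trajectory of one agent.

**Lemma 4.** *Let $d\ge2$, $\Pi>0$ and $\Lambda>1$. Let $z,u:\mathbb R\to\mathbb R^d$ be smooth, with*
$$(z,u)(t+\Pi)=\Lambda\,(z,u)(t),\qquad \dot z\ne0,\qquad \langle z,u\rangle>|u|^2/k .$$
*Put $h(t)=\int_{-\infty}^t\langle u,\dot z\rangle$. Suppose that one of the following holds.*

*(A) The curve $z$ is injective, and some smooth $H^0$ on $\mathbb R^d\setminus\{0\}$ satisfies $H^0(\Lambda y)=\Lambda^2H^0(y)$, $H^0(z(t))=h(t)$ and $\langle y,\nabla H^0\rangle>|\nabla H^0|^2/k$.*

*(B) We have $k=\infty$, and whenever $t\ne t'$ and $z(t),z(t')$ lie on the same ray from the origin,*
$$\big(|z(t')|-|z(t)|\big)\big(h(t')-h(t)\big)>0. \tag{3}$$

*Then $u(t)=f(z(t))$ for all $t$, for a tame $f$ in the sector $k$.*

*Proof.* In both cases $z$ is injective. It therefore defines an embedded circle in the compact quotient of $\mathbb R^d\setminus\{0\}$ by the dilation $\Lambda$. Points near the curve can be written uniquely as $y=z(t)+\nu$, with $\nu\perp\dot z(t)$ and $\varrho=|\nu|/|z(t)|$ small. All estimates below are uniform by compactness of the quotient.

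Assume (A). Since $H^0(z(t))=h(t)$, the vector $w(t)=u(t)-\nabla H^0(z(t))$ is orthogonal to $\dot z(t)$. The function $E(y)=\langle w(t),\nu\rangle$ thus satisfies $E=O(\varrho|y|^2)$ and $\nabla E=w(t)+O(\varrho|y|)$.

Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ near $0$, vanishes for $\varrho\ge\delta$, and has $|\varrho\chi'(\varrho)|\le\delta$. A slowly varying function of $\log\varrho$ will do. For $H=H^0+\chi(\varrho)E$ and $\varrho\le\delta$,
$$\nabla H(y)=(1-\chi)\nabla H^0(z(t))+\chi u(t)+O(\delta|y|).$$
The condition $\langle y,v\rangle>|v|^2/k$ is open, and convex in $v$. So $\nabla H$ satisfies it everywhere when $\delta$ is small. Also $\nabla H(z(t))=u(t)$. As $H(\Lambda y)=\Lambda^2H(y)$, the map $f=\nabla H$, extended by $f(0)=0$, is tame and lies in the sector $k$.

It remains to derive (A) from (B). Cutting off $h(t)+\langle u(t),\nu\rangle$ gives a smooth $G$ with $G(\Lambda y)=\Lambda^2G(y)$ that has value $h$ and gradient $u$ along the curve. Fix a unit vector $e$, let $g(r)=G(re)$, and let $Y$ be the set of $r>0$ for which $re$ is on the curve. Then $g'>0$ on $Y$, and $g|_Y$ is strictly increasing by (3).

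If $Y\neq\emptyset$, then modulo dilation only finitely many complementary intervals of $Y$ contain a point where $g'\le0$. Modifying $g$ inside those intervals gives a smooth $c$, vanishing near $Y$, with $c(\Lambda r)=\Lambda^2c(r)$ and $(g+c)'>0$. If $Y=\emptyset$, take $c=r^2-g$.

On a thin cone around $e$, the function $G(y)+c(|y|)$ has positive radial derivative and equals $h$ on the curve. Gluing these functions by a partition of unity on the unit sphere preserves both properties and yields $H^0$. ∎

### 3.3 Constant weights

In the plane, a trajectory that turns back meets the same rays again, so (3) is a real restriction. The following lemma will let us choose on which side each agent turns back. Its proof follows the method of Lovász and Yemini [23].

**Lemma 5.** *Let $n\ge2$, and let $B$ be irreducible and nonsingular with nonzero diagonal entries. For $(\eta,\xi)$ in an open dense subset of $\mathbb R^{2n}$, the first $n-1$ entries of*
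$$\Gamma_{\eta,\xi}(\phi)=(B\eta)\circ B(\xi\circ\phi)-(B\xi)\circ B(\eta\circ\phi)$$
*can be assigned arbitrarily by the choice of $\phi\in\mathbb R^n$.*

*Proof.* Consider the $n$ coordinate vectors and the first $n-1$ rows of $B$. Take a nonempty subfamily, consisting of the coordinate vectors indexed by $U$ and the rows indexed by $V$. Its rank $r$ is at least $\max(|U|,|V|)$.

If $|U|+|V|\ge2r$, then $|U|=|V|=r$ and the rows in $V$ are supported in $U$. The nonzero diagonal gives $U=V$. As $n\notin V$, this contradicts irreducibility. Hence $|U|+|V|\le2r-1$.

Apply Lovász's formula to the planes $\{(s\ell,t\ell):s,t\in\mathbb R\}$, one for each of our $2n-1$ vectors $\ell$, with $\nu=(\eta,\xi)$. By the preceding inequality the minimum is $2n-1$. So, generically, the functionals
$$(a,b)\mapsto\langle\ell,\eta\rangle\langle\ell,b\rangle-\langle\ell,\xi\rangle\langle\ell,a\rangle$$
are linearly independent. We may assume that $\eta$ has no zero entry. The functionals of the coordinate vectors then vanish exactly when $(a,b)=(\eta\circ\phi,\xi\circ\phi)$ for some $\phi$. On that subspace, the other functionals are the first $n-1$ entries of $\Gamma_{\eta,\xi}(\phi)$. ∎

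**Theorem 6.** *Let $L$ be irreducible, and suppose that one of the following conditions holds:*

*(i) $d\ge3$;*

*(ii) $d=2$ and $\ker L=\operatorname{span}\{\mathbb 1\}$;*

*(iii) $d=2$ and $L$ is nonsingular with nonzero diagonal entries.*

*Then (1) is tolerant if and only if $L$ is port-Hamiltonian. Otherwise it is destabilizable.*

*Proof.* Sufficiency is (2). Case (i) is Theorem 9 below with constant $L$ and $k=\infty$, since each of its two conditions then makes $L$ port-Hamiltonian. For the other cases, assume that $L$ is not port-Hamiltonian and take $\xi^1,\dots,\xi^m$ from Lemma 3(ii).

*Case (ii).* Let $\sigma$ span the left kernel, so that $\operatorname{im}B=\sigma^\perp$. There are $\xi,\eta\in\mathbb R^n$ with $q(\xi)+B\eta>0$. Indeed, if $\sigma$ has entries of both signs, $\sigma^\perp$ contains a positive vector and we take $\xi=0$. Otherwise we may assume $\sigma\ge0$. Then some $\xi=\xi^l$ has $\sigma^\top q(\xi)>0$, and $q(\xi)+\sigma^\perp$ contains a positive multiple of $\mathbb 1$.

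For large $c$, the configuration $x=c\mathbb 1+\eta/c+\mathrm i\xi$ has $q(x)=B\eta+q(\xi)+q(\eta)/c^2>0$. So there are symmetric positive definite $2\times2$ matrices $Q_i$ with $Q_i(Bx)_i=x_i$. For $f_i(y)=Q_iy$, the function $e^tx$ is a solution.

*Case (iii).* If $TL$ is symmetric for some $\tau>0$, it has a negative eigenvalue, and $f_i(y)=\tau_iy$ destabilizes (1). So assume that $L$ is not detailed balanced.

*Step 1: choice of data.* Choose $\eta$ and perturb the $\xi^l$, keeping $\sum_lq(\xi^l)>0$, so that Lemma 5 applies to each pair $(\eta,\xi^l)$ and the vectors $\zeta=B\eta$, $\xi^l$, $B\xi^l$ have no zero entry. Changing the sign of $\xi^l$ if necessary, assume $\zeta_n(B\xi^l)_n>0$. Choose $\phi^l$ with
$$\Gamma_{\eta,\xi^l}(\phi^l)_i\;q_i(\xi^l)<0\qquad(i<n). \tag{4}$$

We need a smooth $2\pi$-periodic $p:\mathbb R\to\mathbb R^n$ and distinct $s_l\in(0,\pi)$ such that
$$\overline p=0,\quad \overline{(Bp)_ip_i'}>0,\quad |(Bp')_i|<|\zeta_i|,\quad Bp(s_l)=\zeta\circ\phi^l,\quad p'(s_l)=0 .$$
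Translate and reparametrize the loop of Lemma 3(iii) so that it is supported in $(0,1)$. In disjoint subintervals of $(1,\pi)$, add scalar bump functions of height one times the vectors $B^{-1}(\zeta\circ\phi^l)$, and let $s_l$ be their peaks. None of this changes $\int(Bp)_i\,dp_i$. Extend by $p(s+\pi)=-p(s)$. Finally, multiply $p$ and all $\phi^l$ by one small positive number.

Choose smooth periodic functions $\beta_i>0$ with $\overline{\beta_i}=\overline{(Bp)_ip_i'}$. Their values at the $s_l$ can be as small as we wish. Then the equations
$$\zeta_i(\rho_i'-p_i)+(Bp)_i(\eta_i+p_i')=\beta_i$$
have a periodic solution $\rho$.

*Step 2: a rotating loop.* For a large integer $N$, put $\varepsilon=1/N$ and
$$y(t)=e^{\mathrm it}\big[\eta+\mathrm i\varepsilon p(Nt)+\varepsilon^2\rho(Nt)\big].$$
Up to $O(\varepsilon^2)$, we have $e^{-\mathrm it}By=\zeta+\mathrm i\varepsilon Bp$ and $e^{-\mathrm it}\dot y=\mathrm i(\eta+p')+\varepsilon(\rho'-p)$. Hence
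$$\langle(By)_i,\dot y_i\rangle=\varepsilon\beta_i+O(\varepsilon^2)>0,\qquad \frac d{dt}\arg(By)_i=1+\frac{(Bp')_i}{\zeta_i}+O(\varepsilon)>0. \tag{5}$$
Each $(By)_i$ winds once around the origin in time $2\pi$.

At the times $t_l=\varepsilon s_l$ we shall add pulses in the directions
$$v^l=e^{\mathrm it_l}\big[\mathrm i\xi^l+\varepsilon(\beta(s_l)/\zeta-\phi^l\circ\xi^l)\big].$$
Up to $O(\varepsilon^2)$, the velocity $\dot y(t_l)$ is the same expression with $\eta$ in place of $\xi^l$. For given $i$ and $l$, write $z_0=(By(t_l))_i$, $b=(B\dot y(t_l))_i$ and $c=(Bv^l)_i$. Expanding,
$$\langle z_0,v_i^l\rangle=\varepsilon\beta_i(s_l)+O(\varepsilon^2),\qquad q_i(v^l)=q_i(\xi^l)+O(\varepsilon^2),$$
$$\operatorname{Im}\frac c{z_0}=\frac{(B\xi^l)_i}{\zeta_i}+O(\varepsilon),\qquad b\times c=\varepsilon\big[\Gamma_{\eta,\xi^l}(\phi^l)_i+O(|\beta(s_l)|)\big]+O(\varepsilon^2).$$
Say that pulse $l$ *reverses* agent $i$ if $\operatorname{Im}(c/z_0)<0$. For large $N$ this imaginary part is never zero, and agent $n$ is never reversed. Fix $\beta$, small at the $s_l$, and then fix $N$ so large that (5) holds and, by (4),
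$$\langle z_0,v^l_i\rangle>0,\qquad (b\times c)\,q_i(v^l)<0\ \text{ if $l$ reverses $i$}, \tag{6}$$
$$N\sum_lq_i(v^l)>\sum_l|q_i(v^l)|. \tag{7}$$

*Step 3: the geometry of a reversal.* Suppose that $l$ reverses $i$. For $\theta\ge0$, define real functions $\ell,\alpha,W$ by
$$\frac{b+\theta c}{z_0}=\ell(\theta)+\mathrm i\alpha(\theta),\qquad W(\theta)=\langle\dot y_i(t_l)+\theta v_i^l,\;b+\theta c\rangle .$$
These are the rates of change of log-radius, angle and energy at pulse strength $\theta$. The affine function $\alpha$ has negative slope $\alpha'$ and a zero $\theta_*>0$. Since $b+\theta_*c=\ell(\theta_*)z_0$,
$$b\times c=|z_0|^2\ell(\theta_*)\alpha',\qquad W(\theta_*)=\ell(\theta_*)\langle\dot y_i(t_l)+\theta_*v^l_i,z_0\rangle .$$
By (5) and (6), both $\ell(\theta_*)$ and $W(\theta_*)$ have the sign of $q_i(v^l)$, the leading coefficient of $W$. As $\alpha$ is a nonzero multiple of $\theta-\theta_*$, there are constants $c_1,c_2$ with
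$$\ell-c_1\alpha=\ell(\theta_*)\frac{1+\theta}{1+\theta_*},\qquad W-c_2\alpha=W(\theta_*)+q_i(v^l)(\theta-\theta_*)^2. \tag{8}$$
Both expressions have the sign of $q_i(v^l)$ for all $\theta\ge0$. Their absolute values exceed positive multiples of $1+\theta$ and $(1+\theta)^2$, respectively.

*Step 4: the trajectory.* Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\int\chi^2=1$. Let $\theta_l$ be the $2\pi/N$-periodic extension of $\gamma\delta^{-1}\chi((t-t_l)/\delta^2)$. The parameters are chosen in this order: $\gamma$ large, $\mu>0$ small, and $\delta>0$ much smaller than $\mu$.

Over one period, $\int\theta_l=O(\delta)$ and $\int\theta_l^2=\gamma^2$. Let $\psi_l=O(\delta)$ be a periodic primitive of $\theta_l-\overline{\theta_l}$, and define
$$x(t)=e^{\mu t}\Big[y(t)+\sum_l\psi_l(t)e^{\mathrm i(t-t_l)}v^l\Big],\qquad z=Bx .$$
Then $x(t+2\pi/N)=e^{(\mu+\mathrm i)2\pi/N}x(t)$, so $x(t+2\pi)=e^{2\pi\mu}x(t)$. Moreover,
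$$e^{-\mu t}x=y+O(\delta),\qquad e^{-\mu t}\dot x=\dot y+\sum_l\theta_le^{\mathrm i(t-t_l)}v^l+O(\mu+\delta). \tag{9}$$
We verify Lemma 4(B) for $(z_i,\dot x_i)$. Let $h_i$ be the function $h$ of that lemma, and $\vartheta$ a continuous argument of $z_i$.

By (5), (6) and (9), $\langle z_i,\dot x_i\rangle>0$ everywhere, and $\dot\vartheta>0$ except during pulses that reverse $i$. Within time $O(\delta)$ of such a pulse at $t_l$, the derivatives of
$$\log|z_i|-c_1\vartheta\qquad\text{and}\qquad h_i-c_2\vartheta \tag{10}$$
equal the expressions (8) at $\theta=\theta_l(t)$, with errors $o(1)(1+\theta)$ and $o(1)(1+\theta)^2$ as $\mu,\delta\to0$. Both derivatives therefore have the sign of $q_i(v^l)$. The other copies of this pulse are obtained by rotation and dilation. In particular, $\dot z_i\ne0$ everywhere.

Next, by (9), $e^{-2\mu t}\dot h_i$ differs from $\sum_l\theta_l^2q_i(v^l)$ by at most $C(1+\sum_l\theta_l)$. Here $C$ is independent of $\gamma$ once $\mu$ and $\delta$ are small. On an interval $[t,t']$ of length $2\pi+O(\delta)$, the integral of $\theta_l^2$ lies between $(N-1)\gamma^2$ and $(N+1)\gamma^2$. So (7) gives, for large $\gamma$,
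$$e^{-2\mu t}\big(h_i(t')-h_i(t)\big)\ge\gamma^2\Big(N\sum_lq_i(v^l)-\sum_l|q_i(v^l)|\Big)-2\pi C-o(1)>0. \tag{11}$$

Now let $t<t'$, with $z_i(t)$ and $z_i(t')$ on one ray. By (5) and (9), there is an integer $r\ge0$ with $\vartheta(t')-\vartheta(t)=2\pi r$ and $t'-t=2\pi r+O(\delta)$, uniformly in $r$.

- If $r\ge1$, then $\log|z_i(t')/z_i(t)|=2\pi r\mu+O(\delta)>0$. Applying (11) to $r$ equal subintervals gives $h_i(t')>h_i(t)$.
- If $r=0$, then $\dot\vartheta$ vanishes in $(t,t')$, so this interval lies within $O(\delta)$ of a reversing pulse. The functions (10) are strictly monotone there, in the same direction, and $\vartheta(t)=\vartheta(t')$.

Thus (3) holds in both cases. Lemma 4 provides tame $f_i$ for which the exponentially growing function $x$ solves (1). ∎

The theorem does not extend to scalar agents.

**Example 7.** Let $d=1$ and
$$L=\begin{pmatrix}1&40&-80\\0&1&-1\\-1&-41&82\end{pmatrix},\qquad L^{-1}=\begin{pmatrix}41&0&40\\1&2&1\\1&1&1\end{pmatrix}.$$
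If $\operatorname{He}\Sigma L\succeq0$ with $\sigma>0$, then $\operatorname{He}\Sigma L^{-1}\succeq0$ by congruence. The leading $2\times2$ minors give $\sigma_2\ge400\sigma_1$ and $\sigma_2\le328\sigma_1$. So $L$ is not port-Hamiltonian, and (1) is destabilizable in every dimension $d\ge2$.

For $d=1$, consider
$$V=101|z_1|+8150|z_2|+100|z_3|+8100|z_1+z_2+z_3|.$$
Let $s_1,\dots,s_4$ be the signs of the four arguments, and $u=\dot x$. Almost everywhere,
$$\begin{aligned}-\dot V={}&u_1(101s_1-100s_3)+u_2(4040s_1+8150s_2-4100s_3)\\&+u_3(-8080s_1-8150s_2+8200s_3+8100s_4).\end{aligned}$$
The first two terms are at least $|u_1|$ and $10|u_2|$. If $z_3>0$, then $s_1=-1$, $s_2=-1$ or $s_4=1$, so the last bracket is at least $30$. The case $z_3<0$ is symmetric. Hence $\dot V\le-\|u\|_1$, and $x\to0$ for all admissible $f_i$. The same conclusion holds for all matrices near $L$, for which $\dot V\le-\frac12\|u\|_1$.

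Linear gains, which sufficed in case (ii), do not suffice in general.

**Example 8.** Fix $d\ge2$ and $r>2d$. List the quadratic forms $\pm c_ac_b$ and $\pm(c_a-c_b)(c_a+c_b)$ on $\mathbb R^r$, for $a<b$, as $(Uc)_i(Wc)_i$, $i=1,\dots,n$, with the sign placed in $W$. Then $U$ is injective and $U^\top W=0$. Let $U^+$ be the pseudoinverse of $U$, and put
$$L_0=(WU^+)^\top-WU^++(I-UU^+),$$
so that $-L_0U=W$.

Suppose that $\sum_{l=1}^{2d}q(\xi^l)\ge0$. Summing the entries gives $\xi^l=Uc^l$. The individual entries then force $\sum_lc^l(c^l)^\top$ to be a multiple of $I_r$, and hence zero. By compactness, for all $L$ near $L_0$, the inequality $\sum_{l=1}^{2d}q(\xi^l)\ge0$ has only the zero solution.

With symmetric positive definite gains $f_i(y)=Q_iy$, an eigenvalue in the closed right half-plane would give a nonzero solution, namely the real and imaginary parts of the $d$ coordinates of an eigenvector. So all these networks are stable for all linear admissible maps.

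On the other hand, $\sum_aq(Ue_a)=0$ for $L_0$, where $e_a$ runs over the standard basis. Hence $L_0$ is not strictly port-Hamiltonian, and by Theorem 10 below some of these networks are destabilizable.

### 3.4 Dynamic weights

Now let $L(s)$ be a proper real rational matrix with all poles in the open left half-plane. In (1), $z=-Lx$ then means that each coordinate of $x$ drives a minimal realization of $-L(s)$, from an arbitrary initial state. Popov's inequality for this system is
$$\operatorname{He}\Big[\frac Tk+\Big(\Sigma+\frac{T}{\mathrm i\omega}\Big)L(\mathrm i\omega)\Big]\succeq0\qquad\text{for all }\omega>0. \tag{12}$$

**Theorem 9.** *Let $d\ge3$ and $0<k\le\infty$, and let $L(0)$ be irreducible. The network tolerates the sector $k$ if and only if (12) has a real diagonal solution of one of the following two kinds:*

*(P1) $\tau=0$ and $\sigma>0$;*

*(P2) $\tau>0$, $TL(0)$ is symmetric positive semidefinite, and $\sigma\ge0$ in case $k=\infty$.*

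*Otherwise the network is destabilizable in the sector $k$.*

*Proof.* Let $L(s)=D+C(sI-F)^{-1}G$ be the minimal realization. Adding $F^{-1}Gx$ to its state gives a variable $v$ with
$$\dot x=u,\qquad\dot v=Fv+F^{-1}Gu,\qquad z=-L(0)x-Cv,\qquad\dot z=-Du-CFv .$$
We regard $x$ modulo $\ker L(0)$. Suppose that $TL(0)$ is symmetric with $\tau>0$. For the feedback $u=\varepsilon Tz$, first-order perturbation theory shows that the closed-loop eigenvalues either are close to those of $F$ or have the form
$$-\varepsilon\lambda+o(\varepsilon),\qquad\lambda\text{ a nonzero eigenvalue of }TL(0), \tag{13}$$
and every such $\lambda$ occurs.

*Sufficiency.* This is the classical argument, with attention to the nonstrict inequality. In both cases $TL(0)$ is symmetric, so (12) is the frequency condition of the KYP lemma for
$$S(v,u)=\langle u,\;Tu/k+\Sigma(Du+CFv)+TCv\rangle .$$
We obtain $P$ with
$$2\langle v,P(Fv+F^{-1}Gu)\rangle\le S(v,u). \tag{14}$$
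Setting $u=0$ shows that $P\succeq0$. The function
$$V=\sum_i\sigma_iH_i(z_i)+\tfrac12\langle x,TL(0)x\rangle+\langle v,Pv\rangle$$
satisfies
$$\dot V\le-\sum_i\tau_i\big(\langle z_i,u_i\rangle-|u_i|^2/k\big)\le0. \tag{15}$$
Under (P1), this bounds $z$.

Under (P2) with $k=\infty$, it bounds $L(0)x$, $Pv$, and each $z_i$ with $\sigma_i>0$. If $\sigma_i=0$, then (14) has no term in $u_i^2$, so its cross terms in $u_i$ and $v$ agree: $\tau_i(Cv)_i=2((F^{-1}G)^\top Pv)_i$. Hence this $z_i$ is bounded too.

Under (P2) with $k<\infty$, let $V_\kappa$ be the quadratic form $V$ for the gains $u_i=\kappa_iz_i$. For $\kappa\in(0,k)^n$, (15) forces $z=0$ on constant or periodic solutions, and then $v=0$ and $L(0)x=0$. So no closed-loop eigenvalue lies on the imaginary axis. By (13) and continuity, all these linear systems are asymptotically stable. Therefore $V_\kappa\ge0$, and by continuity this holds for all $\kappa\in[0,k]^n$.

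Since $0\le H_i(y)\le k|y|^2/2$, it follows that $V\ge0$ for all $f_i$ in the sector. By (15), $\langle z_i,u_i\rangle$ is integrable, so $u$ and $\dot z$ are square integrable. Thus $z$ is uniformly continuous, and $z\to0$ by Definition 1.

*Necessity.* Suppose that (P1) and (P2) both fail. If $TL(0)$ is symmetric but not positive semidefinite for some $\tau>0$, then small linear gains destabilize by (13). We exclude this case from now on.

*Step 1: a test signal.* For a trigonometric polynomial $p:\mathbb R\to\mathbb R^n$, let $w=-L(\partial_t)p$ be the steady-state response, and put
$$a_i=\overline{w_i\dot p_i-\dot p_i^2/k},\qquad b_i=\overline{\dot w_i\dot p_i}.$$
We claim that there are a periodic $p$ and an $\eta\in\mathbb R^n$ such that $\zeta=-L(0)\eta$ has no zero entry and
$$a_i+\zeta_i\eta_i>0,\qquad 0<b_i<k\zeta_i^2\qquad\text{for all }i. \tag{16}$$

Let $\mathcal C$ be the closed convex cone generated by the vectors $(a,b)$ of single harmonics. Harmonics of distinct rational frequencies contribute additively, so periodic $p$ give a dense subset of $\mathcal C$. It therefore suffices to satisfy (16) with $(a,b)\in\mathcal C$.

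For $\dot p=\operatorname{Re}(\nu e^{\mathrm i\omega t})$, the number $-2(\tau^\top a+\sigma^\top b)$ is the Hermitian form in (12) evaluated at $\nu$. Hence $(\tau,\sigma)$ solves (12) exactly when it is nonpositive on $\mathcal C$.

If a solution has $\tau\ge0$ and $\tau\neq0$, multiplying (12) by $\omega$ and letting $\omega\downarrow0$ shows that $TL(0)$ is symmetric. Then $\tau>0$ by Lemma 3(i), and $TL(0)\succeq0$. If a solution has $\tau=0$ and $0\ne\sigma\ge0$, Lemma 3(i) gives (P1).

For $k=\infty$ there is thus no nonzero solution $(\tau,\sigma)\ge0$. By separation, $\mathcal C$ contains a positive vector, and (16) holds for a small generic $\eta$.

For $k<\infty$, the failure of (P1) gives $(a^1,b^1)\in\mathcal C$ with $b^1>0$. There is also $(a^0,0)\in\mathcal C$ with $a^0>0$, for the following reasons.

- If $L(0)$ is not detailed balanced, take $p$ from Lemma 3(iii) for $L(0)$, and let $\omega\downarrow0$ in $\omega^{-1/2}p(\omega t)$.
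- Otherwise $L(0)$ has positive diagonal. A slow harmonic at agent $i$ alone gives a $b$ that is a negative multiple of the $i$th coordinate vector. Together with $b^1$, these show that the $b$-projection of $\mathcal C$ is $\mathbb R^n$. A functional separating $\mathcal C$ from $\{(a,0):a>0\}$ would then have $0\ne\tau\ge0$, and would give (P2).

Now take a small generic $\eta$, and then $(a,b)=(a^0,0)+\varepsilon(a^1,b^1)$ with small $\varepsilon>0$. This proves (16).

*Step 2: the trajectory.* Let $\Pi_0$ be a period of $p$. Define a trigonometric polynomial $\rho$ by
$$\zeta_i\dot\rho_i=a_i-w_i\dot p_i+\dot p_i^2/k;$$
the right side has mean zero. Let $K\to\infty$ through values for which $\Pi=2\pi K^{3/2}$ is a multiple of $\Pi_0$. Put $\Omega=K^{-3/2}$, $\mu=K^{-2}$ and $\lambda=\mu+\mathrm i\Omega$. In $\mathbb C\times\mathbb R\subseteq\mathbb R^d$, define
$$x(t)=\big(e^{\lambda t}(K\eta+\rho(t)/K),\;e^{\mu t}p(t)\big).$$
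This is a finite sum of growing exponentials. For a suitable initial state of the realization, the error is exactly
$$z(t)=\big(Ke^{\lambda t}r(t),\;e^{\mu t}\tilde w(t)\big),$$
where $r=-L(\lambda)\eta-\mu L(\lambda+\partial_t)\rho$ and $\tilde w=-L(\mu+\partial_t)p$. These functions are $\Pi_0$-periodic, with $r=\zeta+O(\Omega)$, $\dot r=O(\mu)$, and $\tilde w\to w$ in $C^1$. Both $x$ and $z$ are multiplied by $\Lambda=e^{\mu\Pi}$ in time $\Pi$.

Since $K^2\mu=1$ and $K\Omega\to0$, we find, uniformly in $t$,
$$\begin{aligned}e^{-2\mu t}\big(\langle z_i,\dot x_i\rangle-|\dot x_i|^2/k\big)&=\zeta_i\eta_i+\zeta_i\dot\rho_i+w_i\dot p_i-\dot p_i^2/k+o(1)\\&=\zeta_i\eta_i+a_i+o(1)>0,\\ g_i(t):=e^{-2\mu t}\langle\dot z_i,\dot x_i\rangle&=\dot w_i\dot p_i+o(1).\end{aligned}$$
Since $\mu/\Omega\to0$, the argument $\vartheta$ of the planar part of $z_i$ satisfies $\dot\vartheta=\Omega+O(\mu)>0$. It increases by $2\pi$ in time $\Pi$. Hence $\dot z_i\ne0$, and $z_i$ is injective.

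*Step 3: the potential.* Let $h_i=\int_{-\infty}^t\langle\dot z_i,\dot x_i\rangle$. The function $\tilde h=e^{-2\mu t}h_i$ is the $\Pi_0$-periodic solution of $\dot{\tilde h}+2\mu\tilde h=g_i$. Thus $2\mu|\tilde h|\le\max|g_i|$, so $\dot{\tilde h}=O(1)$. Taking means gives $2\mu\tilde h=b_i+o(1)$. Consequently
$$\kappa:=\frac{2h_i}{|z_i|^2}=\frac{2\mu\tilde h}{|r_i|^2+\mu\tilde w_i^2}=\kappa_0+o(1),\qquad\dot\kappa=O(\mu),$$
where $\kappa_0=b_i/\zeta_i^2\in(0,k)$.

As a function of $\vartheta$, $\kappa$ is $2\pi$-periodic, with derivative $O(\mu/\Omega)=o(1)$. Fix a smooth function $\chi$ on the unit sphere that equals $1$ near the unit circle of $\mathbb C$ and vanishes near the points where $\vartheta$ is undefined. Put
$$H^0(y)=\tfrac12|y|^2\big[\kappa_0+\chi(y/|y|)\,(\kappa(\vartheta(y))-\kappa_0)\big].$$
For large $K$ we have $H^0(z_i(t))=h_i(t)$ and $|\nabla H^0(y)-\kappa_0y|=o(1)|y|$. Lemma 4(A) now gives tame $f_i$ in the sector $k$ for which $x$ is a solution. ∎

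### 3.5 Matrix weights

Finally, let $x_i\in\mathbb R^{d_i}$, and let $L$ be any constant real matrix with blocks $L_{ij}\in\mathbb R^{d_i\times d_j}$. Scalings now have the form $\Sigma=\operatorname{diag}(\sigma_iI_{d_i})$, and irreducibility refers to the nonzero blocks. The definition of $q$ and the proof of Lemma 3(ii) are unchanged. Call $L$ *robustly tolerant* if all matrices in a neighborhood of $L$ are tolerant.

**Theorem 10.** *Consider either $n\times n$ matrices of scalar weights with $d\ge2$, or matrix weights with all $d_i\ge3$. Then $L$ is robustly tolerant if and only if it is strictly port-Hamiltonian. In that case $x\to0$ for all admissible $f_i$. Otherwise there are destabilizable matrices arbitrarily close to $L$.*

*Proof.* The strict condition is open and makes $L$ nonsingular, so sufficiency follows from (2).

Suppose that it fails. We may then perturb $L$ by arbitrarily small amounts. Separating $\{\operatorname{He}\Sigma L:\sigma\ge0\}$ from the positive definite cone gives vectors $\xi^l$, not all zero, with $\sum_lq(\xi^l)\ge0$. For $L-\varepsilon I$ and all matrices near it, $\sum_lq_i(\xi^l)$ is positive when some $\xi_i^l\ne0$, and is zero otherwise. None of these matrices is port-Hamiltonian.

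We may therefore assume that $L$ is not port-Hamiltonian, and is irreducible and nonsingular with nonzero diagonal entries. For scalar weights, Theorem 6 completes the proof. For matrix weights, choose new $\xi^l$ with $\sum_lq(\xi^l)>0$ such that no block of $\xi^l$ or $B\xi^l$ vanishes.

Suppose first that $q(\xi)\ge0$ for a single $\xi\ne0$. By Dines' theorem this always happens when $n\le2$. Replace $B$ by $B+\varepsilon I$. Where $\xi_i\ne0$, choose a symmetric $Q_i\succ0$ with $Q_i(B\xi)_i=\xi_i$. Elsewhere, let $Q_i$ be a small positive multiple of $I$. These linear gains produce an eigenvalue near $1$.

So assume that no such $\xi$ exists, which is an open condition on $B$ and implies $n\ge3$. Let $M=B^{-1}$. For families $e=(e_i)$ and $g=(g_i)$ of unit vectors, write $M^{eg}=[\langle e_i,M_{ij}g_j\rangle]_{ij}$. Every $M^{ee}$ is invertible, since $M^{ee}r=0$ gives $q(\xi)=0$ for $\xi=M(r_ie_i)_i$.

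*Step 1: a closed path.* Choose distinct times $s_l$. For each $i$, choose distinct unit vectors $e_i(s_l)$ that satisfy $\langle e_i(s_l),\xi_i^l\rangle>0$ and are not parallel to $(B\xi^l)_i$. A sphere of dimension at least two carries an embedded circle through finitely many prescribed points with prescribed nonzero velocities. So there is a $2\pi$-periodic path $y_i(s)=r_i(s)e_i(s)$ with $r_i>0$, with each $e_i$ an embedded circle, and with $y'(s_l)=B\xi^l$. Writing $m_i=\langle y_i,(My')_i\rangle$, we have the open conditions
$$m_i(s_l)>0,\qquad\sum_lq(My'(s_l))>0. \tag{17}$$

Choose periodic unit vectors $g_i(s)$ orthogonal to $e_i$ and $e_i'$. They exist because an orientable bundle over a circle is trivial. By approximation, we may take $e_i$ and $g_i$ real analytic and keep (17).

For $w\in\mathbb R^n$, put $(Zw)_i=w_ig_i-((M^{ee})^{-1}M^{eg}w)_ie_i$. Then
$$\langle e_i,(MZw)_i\rangle=0,\qquad\langle g_i,(MZw)_i\rangle=(Sw)_i, \tag{18}$$
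where $S(s)=M^{gg}-M^{ge}(M^{ee})^{-1}M^{eg}$. Adding small multiples of $g_i(0)g_j(0)^\top$ to $M_{ij}$ changes $S(0)$ freely. Hence we may assume that the analytic function
$$(S_{12}S_{23}S_{31}-S_{21}S_{32}S_{13})\prod_{i\ne j}S_{ij}$$
has only finitely many zeros in a period. Away from them, $S(s)$ is irreducible and not detailed balanced.

Move the $s_l$ slightly so that they are not zeros. At each zero, change $r'$ by a local modification of $r$ so that all $m_i>0$ there. This is possible because $M^{ee}$ is invertible, and it does not affect $S$. The compact set $Y$ on which some $m_i\le0$ now contains no zero and no $s_l$.

*Step 2: correcting the signs.* For each $s\in Y$, Lemma 3(iii) and integration by parts give a trigonometric polynomial $p(\phi)$ with $\overline{p_i(S(s)p_\phi)_i}>0$ for all $i$. It also works for nearby $s$. Combine finitely many of these, with disjoint sets of frequencies, using cutoff functions of $s$ and a large common factor. This gives a smooth $p(s,\phi)$, vanishing near the $s_l$, with
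$$m_i+\overline{p_i(Sp_\phi)_i}>0\quad\text{for all $s$ and $i$},$$
where the mean is over $\phi$. Define $\rho(s,\phi)$, of mean zero in $\phi$, by
$$r_i(M^{ee}\rho_\phi)_i=\overline{p_i(Sp_\phi)_i}-p_i(Sp_\phi)_i .$$
For a large integer $N$, put
$$\tilde y_i(s)=y_i+N^{-1/2}(Zp(s,Ns))_i+N^{-1}\rho_i(s,Ns)e_i .$$
By (18),
$$\langle\tilde y_i,(M\tilde y')_i\rangle=m_i+\overline{p_i(Sp_\phi)_i}+O(N^{-1/2})>0 .$$
The direction of $\tilde y_i$ is that of $e_i+\alpha g_i$ with $\alpha=O(N^{-1/2})$. It is therefore a graph in a thin embedded ribbon around $e_i$, and is itself an embedded circle. Near the $s_l$ we have $\tilde y=y$.

*Step 3: choosing the speed.* Traverse the path with speed $\dot s=\lambda(s)>0$. In one period $\Pi$, agent $i$ gains the energy $\int_0^{2\pi}\lambda\,q_i(M\tilde y')\,ds$. By (17), all these gains are positive if the smooth function $\lambda$ approximates the sum of unit masses at the $s_l$.

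Put $z(t)=e^{\mu t}\tilde y(s(t))$ and $x=Mz$. For small $\mu>0$ we have $\langle z_i,\dot x_i\rangle>0$, $\dot z_i\ne0$, and
$$h_i(t)=(1-e^{-2\mu\Pi})^{-1}\int_{t-\Pi}^tq_i(\dot x)>0 .$$
The curve $z_i$ returns to a ray only after whole periods, during which both $|z_i|$ and $h_i$ increase. Lemma 4(B) completes the proof. ∎

## 4 Consequences for consensus

Let $L$ be a Laplacian with real scalar weights. We say that the agents *agree* if $x_i-x_j\to0$ for all $i,j$. As [1] stresses, this is weaker than convergence to a constant consensus value. The *blocks* of $L$ are its principal submatrices on the strongly connected components. A *root component* is one with no incoming edge.

**Corollary 11.** *Let $d\ge2$. If $d=2$, assume that $L_{ii}\ne0$ outside the root components.*

*(i) If all solutions of (1) agree for all admissible $f_i$, then $\ker L=\operatorname{span}\{\mathbb 1\}$ and every block is port-Hamiltonian.*

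*(ii) Conversely, suppose that there is one root component, that its block is port-Hamiltonian with $\ker R=\operatorname{span}\{\mathbb 1\}$, and that all other blocks are strictly port-Hamiltonian. Then all solutions agree for all admissible $f_i$.*

*Proof.* (i) Any other kernel vector gives a disagreeing equilibrium. Left null vectors of a root block extend by zero to left null vectors of $L$. So there is one root component, and its block has kernel $\operatorname{span}\{\mathbb 1\}$. The submatrix on the remaining nodes is nonsingular, since a kernel vector would extend by zero to one of $L$. Hence all other blocks are nonsingular.

If some block is not port-Hamiltonian, keep at the origin all agents that cannot be reached from it, and apply Theorem 6 to that block.

(ii) In the root block $L_0$, the relations $L_0\mathbb 1=R\mathbb 1=0$ give $\sigma^\top L_0=0$, so $\sum_i\sigma_iz_i=0$. The derivative (2) vanishes only if all $u_i$ are equal. Then $\sum_i\sigma_i\langle z_i,u_i\rangle=0$, so $z=0$. Thus $z\to0$ and $u\to0$ in this block.

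Treat the other blocks in order. In each, the energy satisfies $\dot V\le-c|u|^2+|u|\,o(1)$, and $|u|$ is bounded below when $z$ stays away from zero. So $z\to0$ in every block. The hypotheses give $\ker L=\operatorname{span}\{\mathbb 1\}$, and agreement follows. ∎

A strongly connected digraph with nonnegative weights satisfies the hypothesis of (ii), because scaling by its positive left null vector makes it balanced. The next result shows how easily its tolerance is lost.

**Corollary 12.** *Let $L$ be the Laplacian of a strongly connected digraph with $n\ge2$ nodes and nonnegative weights. Let $d\ge3$, $\theta>0$ and $0<k\le\infty$. The network with lagged weights $L(s)=L/(1+\theta s)$ tolerates the sector $k$ if and only if $L$ is detailed balanced. Otherwise it is destabilizable in that sector, however small $\theta$ and $k$ are.*

*Proof.* Condition (P2) includes detailed balance. Condition (P1) reads $\operatorname{He}[(1-\mathrm i\omega\theta)\Sigma L]\succeq0$, and letting $\omega\to\infty$ shows that $\Sigma L$ is symmetric. Conversely, if $\Sigma L$ is symmetric with $\sigma>0$, it is the Laplacian of an undirected graph with nonnegative weights. It is then positive semidefinite, and (P1) holds. ∎

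## 5 Conclusion

For irreducible networks of integrators in dimension at least three, the classical energy arguments are exact. Bounded errors under all admissible nonlinearities require port-Hamiltonian form for constant weights, and Popov's inequality for stable rational weights. For nondegenerate constant weights the plane already suffices, while the line does not. A robust form of the converse holds for arbitrary matrix weights in dimension at least three.

Several cases are not settled here. In the plane, these are dynamic weights, matrix weights, and the degenerate matrices excluded from Theorem 6. Corollary 11 does not decide agreement when the blocks satisfy only the nonstrict inequality. Finally, the destabilizing potentials need not be convex, and we do not know whether the converse holds in a fixed dimension when the nonlinearities must be monotone.
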